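\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Px}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}

\title{The Monte Carlo Rate Is Unattainable in De Finetti's Poissonian Dividend Problem with Many Regimes:\\ A Quadratic Law for the Complexity Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving De Finetti's dividend and capital injection problem by simulation. The surplus is a Markov additive process with any finite number of regimes and normalized second moments. It is accessible only through a simulator of one period between dividend dates. The dates arrive at Poisson rate $\gamma$, the discount rates are at least $r$, and injected capital costs $\phi>1$ per unit. Put $\beta=\gamma/(\gamma+r)$. We prove that the worst-case number of simulator calls needed to compute the value with root mean square error $\varepsilon$ lies between multiples of $\varepsilon^{-2-c_\phi\beta^2}$ and $\varepsilon^{-2-C\beta^2}$, where $c_\phi>0$ depends only on $\phi$ and $C$ is absolute. Thus no algorithm attains the Monte Carlo rate $\varepsilon^{-2}$ uniformly over models, for any $\gamma>0$, and the excess exponent has exact order $\beta^2$. The same law holds for optimal stopping, with bounded rewards, of a general Markov chain that terminates with probability at least $1-\beta$ at each step.
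\end{abstract}

\section{Introduction}

The dividend problem of De Finetti \cite{DF} asks how much of its surplus a company should distribute. In the bail-out version, shareholders also cover every deficit at a proportional cost. When the cash flow depends on the state of the economy, the surplus is usually modelled by a Markov additive process (MAP). Regime-modulated double barrier strategies are optimal for spectrally one-sided MAPs, both with continuous payments \cite{NPY,WYY} and with payments at Poisson times \cite{MMNP,BWY}. Noba \cite{Noba} has extended the result for periodic payments to general MAPs.

These theorems give the form of the optimal strategy, but its barriers and value must still be computed. Bo, Wang and Yan \cite{BWY} do this for two regimes, by a fixed point iteration whose expectations are evaluated by Monte Carlo. The iteration stores one function per regime, and an economy with $d$ binary factors has $2^d$ regimes. For a \emph{given} strategy this is no obstacle: order $\varepsilon^{-2}$ simulated paths give its value to accuracy $\varepsilon$, whatever the number of regimes. We ask whether the \emph{optimal} value can be obtained at the same rate.

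The question reduces to one on optimal stopping with a simulator. For a fixed number of stages, multilevel methods reach $\varepsilon^{-2-\delta}$ for every $\delta>0$ \cite{SW}; see also \cite{Cert} for bounds with constants depending on the number of stages. The schemes of \cite{CG,AAIKS} are polynomial or nearly polynomial in the horizon, with exponents that grow with $1/\varepsilon$. For discounted problems, Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} obtain a power of $1/\varepsilon$, which may become arbitrarily large as the discount factor tends to one. The lower bound of Kearns, Mansour and Ng \cite{KMN} uses actions that steer the chain, so it does not apply to stopping. To our knowledge, no lower bound with an exponent above two was known for stopping or for dividends.

We show that the exponent exceeds two at every dividend intensity, and we find the order of the excess. The reason for the order $\beta^2$ is as follows. A dividend decision is hard when the marginal value of cash is close to one. If its distance from one is spread over $m$ dyadic scales, a single decision multiplies the product of cost and squared error by about $\beta^2m$. For $m$ a large multiple of $\beta^{-2}$ this factor exceeds one, and it compounds over successive decisions. For the matching algorithm, we revise a decision only after a sequential test has found strong evidence against it. A second algorithm covers the remaining range of $\beta$.

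Several ideas are borrowed. The derivative of a singular control value is a stopping value in \cite{KS,FS}. Priors with matching moments are used for the absolute value functional in \cite{LNS,CL}. Amplification of a gap by composition is familiar in query complexity \cite{BB}. Multilevel sampling is due to Heinrich and Giles \cite{Hei,Giles} and is applied to stopping rules in \cite{BLS}. Stopping at Poisson times goes back to \cite{DW}.

The paper is organized as follows. Section 2 formulates the problem and states the main result. Section 3 treats an auxiliary stopping problem. Section 4 proves the main result, and Section 5 discusses its numerical implications. Two longer proofs are given in the appendices.

\section{Problem Formulation and Main Result}

Let $(X,Y)$ be a MAP whose modulating chain $Y$ has a finite state space $I$. Jumps of both signs are allowed. Let $T_1<T_2<\cdots$ be the points of an independent Poisson process of rate $\gamma>0$. Fix $\phi>1$ and discount rates $r_i\ge r>0$.

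A strategy is a pair $(D,R)$ of adapted, non-decreasing, c\`adl\`ag processes with $D_{0-}=R_{0-}=0$. We require that $D$ increases only at the times $T_n$, that $U=X-D+R\ge0$, and that the expected discounted injections are finite. The value function is
\[
V(x,i)=\sup_{(D,R)}\Ex_{x,i}\Big[\int_{[0,\infty)}e^{-\int_0^tr_{Y_s}ds}\,d(D_t-\phi R_t)\Big],\qquad x\ge0,\ i\in I.
\]
We write $u(x,i)$ for its right derivative in $x$, the marginal value of cash.

Discounting is equivalent to killing at a time $\zeta$ with hazard rate $r_{Y_t}$. A \emph{simulator call} at regime $i$ returns an independent copy, given $Y_0=i$, of
\[
\Delta=X_{T_1\wedge\zeta}-X_0,\qquad K=-\inf_{t\le T_1\wedge\zeta}(X_t-X_0),\qquad j=\begin{cases}Y_{T_1},&T_1<\zeta,\\ \partial,&\text{otherwise.}\end{cases}
\]
Note that
\[
\Px_i(j\ne\partial)\le\beta:=\frac{\gamma}{\gamma+r}.
\]
We consider all models with the given $(\gamma,r,\phi)$, any finite $I$, and $\max_i\Ex_i[\Delta^2+K^2]\le1$. For square integrable models, the last condition is a choice of monetary unit.

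An algorithm knows $\gamma,r,\phi$ and $I$. It may randomize and may call the simulator adaptively at any regime. Only calls are counted. Let $Q(\varepsilon)$ be the infimum of the numbers $Q$ for which some algorithm estimates $V(x,i)$ with root mean square error at most $\varepsilon$, using at most $Q$ calls in expectation, for every such model, every $i$ and every $x\in[0,1]$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For all $\gamma,r>0$ and $\phi>1$ there are $k_1,k_2>0$, depending only on $(\gamma,r,\phi)$, such that for all sufficiently small $\varepsilon$,
\[
k_1\,\varepsilon^{-2-c_\phi\beta^2}\le Q(\varepsilon)\le k_2\,\varepsilon^{-2-C\beta^2},\qquad c_\phi=2^{-20}(1-1/\phi)^2 .
\]
The same bounds hold with $u(x,i)$ in place of $V(x,i)$.
\end{theorem}

We next state the corresponding result for stopping. A \emph{$\beta$-stopping problem} consists of a measurable space $E$, a known measurable reward $g:E\to[0,1]$, and a sub-Markov kernel $P$. The space contains a terminal state $\star$, and
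\[
g(\star)=1,\qquad P(\star,E)=0,\qquad P(z,E\setminus\{\star\})\le\beta\quad(z\in E).
\]
Killing pays zero. A problem with discount factor $\beta$ is the special case in which $\star$ is never reached. The value $v$ is the unique bounded solution of $v=g\vee Pv$, and $q=Pv$ is the continuation value. A call at $z$ samples one transition from $z$. Define $Q_\beta(\varepsilon)$ as above, for the estimation of $q(z)$ over all such problems and all $z$.

\begin{theorem}\label{stop}
There is an absolute constant $C$ such that, for each $\beta\in(0,1)$, some $k_\beta>0$ and all sufficiently small $\varepsilon$,
\[
k_\beta\,\varepsilon^{-2-2^{-22}\beta^2}\le Q_\beta(\varepsilon)\le\frac{C}{1-\beta}\,\varepsilon^{-2-C\beta^2}.
\]
\end{theorem}

The proofs follow three steps.
\begin{itemize}
\item[(i)] Identify $u/\phi$ with the continuation value of a $\beta$-stopping problem.
\item[(ii)] Solve that problem with exponent $2+C\beta^2$ for small $\beta$, and with a bounded exponent for all $\beta$.
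\item[(iii)] Construct a tree of regimes in which, at each generation, the information per call shrinks faster than the squared signal.
\end{itemize}

\section{Auxiliary Optimal Stopping Problem}

For a function $f$ on $[0,\infty)\times I$ put $\mathcal Mf(x,i)=\max_{0\le y\le x}\{x-y+f(y,i)\}$. The following is the dynamic programming description of the problem; compare \cite{Noba}. We prove it in Appendix A.

\begin{proposition}\label{bellman}
The function $V(\cdot,i)$ is concave, $0\le u\le\phi$, and
\begin{align}
V(x,i)&=\Ex_i\big[-\phi(K-x)^++\one_{\{j\ne\partial\}}\mathcal MV((x\vee K)+\Delta,j)\big],\label{V}\\
u(x,i)&=\Ex_i\big[\phi\one_{\{K>x\}}+\one_{\{K\le x,\,j\ne\partial\}}\,(1\vee u(x+\Delta,j))\big].\label{u}
\end{align}
Equation \eqref{u} has only one bounded solution. The double barrier strategy with dividend barriers $b_i=\inf\{x\ge0:u(x,i)\le1\}<\infty$ and injection barrier $0$ is optimal.
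\end{proposition}

Take $E=([0,\infty)\times I)\cup\{\star\}$ and $g=1/\phi$ off $\star$. From $(x,i)$, move to $\star$ if $K>x$, move to $(x+\Delta,j)$ if $K\le x$ and $j\neq\partial$, and kill the chain otherwise. This is a $\beta$-stopping problem, each transition costs one call, and \eqref{u} gives
\begin{equation}\label{red}
u=\phi q .
\end{equation}
We use two algorithms for general $\beta$-stopping problems. Every use of a subroutine draws fresh randomness.

\begin{proposition}\label{small}
There are absolute constants $\beta_0,C_1>0$ such that $Q_\beta(\varepsilon)\le C_1\varepsilon^{-2-C_1\beta^2}$ for $\beta\le\beta_0$ and $\varepsilon<1$.
\end{proposition}

\begin{proposition}\label{unif}
There is an absolute constant $C_2$ such that $Q_\beta(\varepsilon)\le C_2(1-\beta)^{-1}\varepsilon^{-C_2}$ for all $\beta,\varepsilon\in(0,1)$.
\end{proposition}

Proposition \ref{unif} is proved in Appendix B.

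\begin{proof}[Proof of Proposition \ref{small}]
In this proof $C$ denotes absolute constants. Let $P_0$ be the restriction of $P$ to $E\setminus\{\star\}$, and assume $\beta\le1/100$. Put
\[
\theta=q-g,\qquad \delta_k=2^{-k},\qquad t_k=|\theta|/\delta_k,\qquad J=\lceil\log_2(1/\beta)\rceil .
\]
At each state we construct random decisions $s_0,s_1,\ldots$, where $+1$ means continue and $-1$ means stop. We start with $s_0=-1$. Let $p_k=\Px(s_k=1)$, and let $e_k=\Px(s_k\theta<0)$ be the probability of a wrong decision. The continuation value of the randomized rule $p_k$ solves
\begin{equation}\label{qk}
q_k=Pg+P_0[p_k(q_k-g)].
\end{equation}
We also construct, by induction, unbiased estimators $\hat q_k$ of $q_k$ such that at every state
\begin{equation}\label{mse}
\Ex(\hat q_k-q)^2\le\delta_{k+1}^2/64 .
\end{equation}

\emph{Step 1: revising a decision.} Given $s_{k-1}$, run a walk from $0$. For each step draw a copy of $\hat q_{k-1}$. Move up by one if $-s_{k-1}(\hat q_{k-1}-g)>\delta_k$, and down by one otherwise. Set $s_k=-s_{k-1}$ if the walk hits $J$ before $-1$, and $s_k=s_{k-1}$ if not.

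Let $p$ be the probability of an upward step. If $p<1/2$, the walk hits $J$ with probability at most $(p/(1-p))^J$, and its mean duration is at most $1/(1-2p)$. If $p>1/2$, it hits $-1$ with probability at most $(1-p)/p$. For every $p$ the mean duration is at most $(J+1)^2$, since the squared distance from one of the two ends has drift at least one. Chebyshev's inequality and \eqref{mse} now give three facts.
\begin{itemize}
\item If $t_k\le1/2$, then $p\le1/16$. A switch has probability at most $15^{-J}\le\beta^3$.
\item If $s_{k-1}$ is not wrong, then $p\le(1+t_k)^{-2}/64$. A switch has probability at most $(1+t_k)^{-4}$.
\item If $s_{k-1}$ is wrong and $t_k\ge2$, then $1-p\le1/64$. The decision is kept with probability at most $1/32$.
\end{itemize}
Hence $t_k^4e_k\le\frac12t_{k-1}^4e_{k-1}+1$ when $t_k\ge2$. Since $t_0\le1$, induction gives
\begin{equation}\label{ek}
e_k\le\min\{1,16t_k^{-4}\}.
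\end{equation}
Put
\[
w_k=(1+t_k^2)\,\Px(s_k\ne s_{k-1}),\qquad a_k=\one_{\{t_k>1/2\}}e_{k-1}.
\]
The $k$th walk has mean duration at most $2+(J+1)^2a_k$. When $\theta\neq0$, a switch has probability at most $e_{k-1}+e_k$. As $t_k$ doubles with $k$, \eqref{ek} shows that at every state
\begin{equation}\label{sums}
w_k\le2\beta^3\ \text{ if }t_k\le\tfrac12,\qquad \sum_{k:\,t_k>1/2}(w_k+a_k)\le C .
\end{equation}
Finally, $q-q_k=P_0[|\theta|e_k+p_k(q-q_k)]$, and $|\theta|e_k\le2\delta_k$ by \eqref{ek}. Therefore
\begin{equation}\label{bias}
0\le q-q_k\le6\beta\delta_{k+1}.
\end{equation}

\emph{Step 2: the estimator.} By \eqref{qk},
\[
q_k-q_{k-1}=P_0\big[(p_k-p_{k-1})(q_{k-1}-g)+p_k(q_k-q_{k-1})\big].
\]
This difference has the following unbiased estimator $D_k$. Run the chain from $z$. At each later state other than $\star$, generate $s_0,\ldots,s_k$. If $s_k\ne s_{k-1}$, add $s_k(\hat q_{k-1}-g)$ to the total, using a fresh copy of $\hat q_{k-1}$. Continue the chain only if $s_k=1$.

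Let $\Gamma=\sum_{n\ge1}2^nP_0^n$, so that $\Gamma1\le4\beta$. From $(\sum_{n\ge1} y_n)^2\le\sum_{n\ge1}2^ny_n^2$ and \eqref{mse} we obtain
\[
\Ex D_k^2\le2\delta_k^2\,\Gamma w_k .
\]
Let $A\ge1$ be an absolute constant, chosen below. Put $\omega=1+192A\beta^2$, and take $\beta_0$ small enough that $\omega\le2$. Define $\hat q_k$ as a sum of independent sample means. The first uses $2^{10}4^k$ copies of the reward after one transition, and so estimates $q_0=Pg$. Then, for $1\le l\le k$, we use
\[
n_l=\lceil A\beta(4\omega)^{k-l}\rceil
\]
copies of $D_l$. By \eqref{sums}, $\sum_{l\le k}\omega^{l-k}w_l\le C$, with $C$ independent of $A$. Thus
\[
\operatorname{Var}\hat q_k\le\frac{\delta_{k+1}^2}{1024}+\frac{2\delta_k^2}{A\beta}\,\Gamma\Big[\sum_{l\le k}\omega^{l-k}w_l\Big]\le\Big(\frac1{1024}+\frac CA\Big)\delta_{k+1}^2 .
\]
Fix $A$ so that this is at most $\delta_{k+1}^2/128$. Together with \eqref{bias}, this proves \eqref{mse}.

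\emph{Step 3: the cost.} Let $c_k$ be the supremum over states of the expected cost of $\hat q_k$. By Wald's identity, $D_l$ costs at most
\[
2+\Gamma\Big[\sum_{i=1}^l\big(3+(J+1)^2a_i\big)c_{i-1}\Big].
\]
Put $y=4\omega^2$ and suppose $c_i\le C_0y^i$ for $i<k$. We have $\sum_{l=i}^kn_l\le2A\beta(4\omega)^{k-i}+k-i+1$. Exchanging the sums over $i$ and $l$ and using \eqref{sums} gives
\[
c_k\le C(4\omega)^k+4\beta C_0y^k\Big[2A\beta\Big(\frac{3\omega}{\omega-1}+C(J+1)^2\Big)+C(J+1)^2\Big].
\]
The term containing $3\omega/(\omega-1)$ is at most $C_0y^k/4$. Since $\beta J^2\to0$ as $\beta\to0$, the two terms containing $J$ total at most $C_0y^k/4$ when $\beta_0$ is small. So $c_k\le C_0y^k$ for all $k$, for a large absolute $C_0$.

Accuracy $2^{-k}$ therefore costs at most $C_0(4\omega^2)^k$. The exponent is $2+2\log_2\omega\le2+576A\beta^2$.
\end{proof}

\section{Proof of Theorem \ref{main}}

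We begin with a random tree that transmits very little information. Fix an integer $m\ge1$ and put $a=2^{-m-2}$. Let $\pi_k$ be the uniform law on $\{-2^{-k},2^{-k}\}$, and let $\pi_\circ$ be the unit mass at $0$. Define
\[
\pi=\frac12\pi_\circ+\frac1{2m}\sum_{k=1}^m\pi_k,\qquad \nu=\frac am\sum_{k=1}^m2^k(\pi_k-\pi_\circ).
\]
Then $|\nu|\le\pi$, and
\begin{equation}\label{mom}
\int d\nu=0,\qquad\int\theta\,d\pi=\int\theta\,d\nu=0,\qquad\int|\theta|\,d\nu=a .
\end{equation}

Consider the $n$-ary tree of height $d$, with leaves at height $0$. Each internal node has a type $\theta\in[-\frac12,\frac12]$. If its height is at least two, its children have independent types with law $\pi+\theta\nu$. If its height is one, its children carry independent signs $\sigma=\pm1$ with mean $\theta$.

A \emph{search} reads leaf signs one at a time, adaptively and with internal randomness, and stops after reading $\tau$ leaves. Let $\Px_\theta$ be the law of its transcript, including the internal randomness, when the root has type $\theta$.

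\begin{lemma}\label{info}
Put $I_d=(2^{11}a^2/m)^{d-1}$. For every $n$, every search and $|\theta|\le1/2$,
\[
\mathrm{KL}(\Px_0\,\|\,\Px_\theta)\le\theta^2I_d\,\Ex_0\tau .
\]
\end{lemma}

\begin{proof}
At any time, the likelihood ratio $d\Px_\theta/d\Px_0$ factors over the children $c$ of the root:
\[
L(\theta)=\prod_c(1+\theta\xi_c).
\]
If $d=1$, then $\xi_c$ is the sign of $c$ once it has been read, and $0$ before. If $d\ge2$, then $\xi_c=\nu(L_c)/\pi(L_c)$, where $L_c$ is the corresponding likelihood ratio in the subtree of $c$. In the second case $\xi_c$ is the posterior mean under $\Px_0$ of $d\nu/d\pi$ at the type of $c$.

Under $\Px_0$ each $\xi_c$ is therefore a martingale that starts at $0$ and stays in $[-1,1]$. Each reading changes only one of them, so they are orthogonal. Put $M=\sum_c\xi_c$ and $S=\sum_c\xi_c^2$, evaluated at the end of the search unless stated otherwise. Let $M^*$ be the running maximum of $|M|$. Then $\Ex_0M=0$ and $\Ex_0M^2=\Ex_0S$. By Doob's inequality, $\Ex_0(M^*)^2\le4\Ex_0S$. At all times,
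\begin{equation}\label{logL}
\theta M-\theta^2S\le\log L(\theta)\le\theta M\qquad(|\theta|\le\tfrac12).
\end{equation}
It is thus enough to prove that $\Ex_0S\le I_d\,\Ex_0\tau$.

The main step is the inequality
\begin{equation}\label{key}
\Ex_0\Big[\frac{\nu(L)^2}{\pi(L)}\Big]\le\frac{704a^2}{m}\,\Ex_0S .
\end{equation}
Write $\bar L_k=\pi_k(L)$. Then
\[
\frac{\nu(L)^2}{\pi(L)}=\frac{2a^2}{m}\cdot\frac{\big(\sum_k2^k(\bar L_k-1)\big)^2}{m+\sum_k\bar L_k}.
\]
Let $N=M^*+\sqrt S$, so that $\Ex_0N^2\le9\Ex_0S$. We split the indices $k$ into three groups.
\begin{itemize}
\item If $2^k\ge N$, then \eqref{logL} gives $1-4^{-k}S\le\bar L_k\le\cosh(2^{-k}M)\le1+4^{-k}M^2$. These indices contribute at most $2N$ to $\sum_k2^k|\bar L_k-1|$.
\item If $2^k<N$ and $\bar L_k\le2$, then $|\bar L_k-1|\le1$. These indices also contribute at most $2N$.
\item The remaining indices contribute at most $\sum_k2^k\bar L_k\one_{\{\bar L_k>2\}}$.
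\end{itemize}
Applying the Cauchy--Schwarz inequality to the last group, we get
\begin{equation}\label{split}
\frac{\big(\sum_k2^k(\bar L_k-1)\big)^2}{m+\sum_k\bar L_k}\le32N^2+2\sum_k4^k\bar L_k\one_{\{\bar L_k>2\}}.
\end{equation}
Stop the martingale $\bar L_k$ when it first exceeds $2$. One reading multiplies $L(\theta)$ by at most $3$, so the stopped value is at most $6$. At that time $\cosh(2^{-k}M)>2$, and hence $|M|>2^k$. Optional stopping gives
\[
\Ex_0\big[\bar L_k\one_{\{\bar L_k>2\}}\big]\le6\,\Px_0(M^*>2^k).
\]
Since $\sum_k4^k\one_{\{M^*>2^k\}}\le\frac43(M^*)^2$, the right side of \eqref{split} has mean at most $(288+64)\Ex_0S$. This proves \eqref{key}.

We finish by induction on $d$. For $d=1$ we have $S=\tau$. Now let the root have height $d+1$ and type $0$. Its subtrees are independent, and their root types have law $\pi$. Fix a child $c$ and regard the other subtrees as internal randomness. We obtain a search of the subtree of $c$, which reads $\tau_c$ leaves. Let $\Ex^c_0$ denote expectation for this search when $c$ has type $0$. By \eqref{key} and the induction hypothesis,
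\[
\Ex_0\xi_c^2=\Ex_0^c\Big[\frac{\nu(L_c)^2}{\pi(L_c)}\Big]\le\frac{704a^2}{m}I_d\,\Ex_0^c\tau_c\le\frac{1408a^2}{m}I_d\,\Ex_0\tau_c .
\]
The last inequality holds because $\pi(\{0\})=1/2$. Summing over $c$ completes the proof.
\end{proof}

We next turn the tree into a dividend problem in which the type of the root affects the value. Put
\[
\lambda=\gamma+\frac{r\phi}{\phi-1},\qquad \kappa=\min\Big\{\frac r\lambda,\frac{\phi-1}2\Big\},\qquad \varrho=\frac{a\gamma}{8\lambda}.
\]

\begin{lemma}\label{model}
Let $d\ge2$. To each assignment of leaf signs one can associate a model of Section 2, with a regime $o$ for the root, such that the following hold.
\begin{itemize}
\item[(a)] Any simulator call can be answered by reading at most one leaf.
\item[(b)] If the root has type $\pm\frac12$, then $u(0,o)$ and $V(\frac12,o)$ converge in probability, as $n\to\infty$, to constants $u_\pm$ and $V_\pm$. These satisfy
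\[
\pm(u_\pm-1)\ge\kappa\varrho^{d-1}/4,\qquad V_+-V_-\ge\kappa\varrho^{d-1}/4 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The regimes are the nodes of the tree and an absorbing regime $\dagger$. All discount rates equal $r$. The surplus is constant, except that it jumps down by $1/2$ when $Y$ enters $\dagger$. An internal node of height $h$ moves to a uniformly chosen child at total rate $\lambda$, and to $\dagger$ at rate $\ell_h$. A leaf with sign $\sigma$ moves to $\dagger$ at rate $\ell^\sigma$. The moment condition holds. A path visits at most one leaf, which gives (a).

By \eqref{u}, $u(x,i)=1+z(i)$ does not depend on $x\in[0,\frac12)$ when $i$ is a node. Conditioning on the first event gives, at an internal node of height $h$,
\begin{equation}\label{z}
(r+\gamma+\lambda+\ell_h)z-\gamma z^+=y,\qquad y:=\ell_h(\phi-1)-r+\lambda\bar z,
\end{equation}
where $\bar z$ is the average of $z$ over the children. At a leaf the same equation holds with $\lambda$ replaced by $0$ and $\ell_h$ by $\ell^\sigma$. Its solution runs continuously from $-r/(r+\gamma)$ towards $\phi-1$ as that rate increases from $0$. We may therefore choose $\ell^\pm$ so that $z=\sigma\kappa$ at the leaves.

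The solution of \eqref{z} has the form $z=A_hy+B_h|y|$, where
\[
B_h=\frac{\gamma}{2(r+\lambda+\ell_h)(r+\gamma+\lambda+\ell_h)}.
\]
If $0\le\ell_h\le r/(\phi-1)$, then $r+\gamma+\ell_h\le\lambda$. In that case
\begin{equation}\label{B}
\frac{\gamma}{8\lambda}\le\lambda B_h\le\frac12,\qquad |z|\ge\frac{|y|}{2\lambda},
\end{equation}
and $z$ has the sign of $y$. Define $y_1=\lambda\kappa$ and $\ell_1=r/(\phi-1)$, and recursively
\[
y_{h+1}=\lambda B_h\,a\,y_h,\qquad(\phi-1)\ell_{h+1}=r-\lambda B_hy_h\int|\theta|\,d\pi .
\]
By induction $0<y_h\le r$ and $0\le\ell_h\le r/(\phi-1)$. So \eqref{B} applies, and $y_d\ge\lambda\kappa\varrho^{d-1}$.

We claim that at a node of height $h$ and type $\theta$, the quantity $y$ converges in probability to $y_h\theta$. For $h=1$ this is the law of large numbers. Suppose it holds at height $h$. The values $z$ are bounded, so the same law and \eqref{mom} give, at height $h+1$,
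\[
\bar z\ \to\ \int(A_hy_h\theta'+B_hy_h|\theta'|)\,(\pi+\theta\nu)(d\theta')=B_hy_h\Big(\int|\theta'|\,d\pi+a\theta\Big).
\]
The choice of $\ell_{h+1}$ cancels the constant term, which proves the claim. The bound on $u_\pm$ now follows from \eqref{B}.

Finally, $V(\frac12,o)=V(0,o)+\frac12u(0,o)$. By \eqref{V}, $V(0,o)=-\frac\phi2\Px_o(Y\text{ enters }\dagger\text{ before }\zeta)$. This is an affine function of the average of all leaf signs. Since $d\ge2$, \eqref{mom} shows that this average tends to $0$ whatever the type of the root. Hence $V_+-V_-=\frac12(u_+-u_-)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{stop}]
\emph{Lower bounds.} Choose $m=\lceil2^{18}(\lambda/\gamma)^2\rceil$. Then $2^{11}a^2/m\le\varrho^2/2$ and $\varrho\ge2^{-2m}$. Consequently
\begin{equation}\label{Id}
1/I_d\ge2^{d-1}\varrho^{-2(d-1)}\ge\big(\varrho^{d-1}\big)^{-2-1/(2m)}.
\end{equation}
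Given a small $\varepsilon$, let $d\ge2$ be the largest integer with $40\varepsilon\le\kappa\varrho^{d-1}$. Suppose an algorithm estimates $V(\frac12,o)$, or $u(0,o)$, with root mean square error $\varepsilon$ and at most $Q$ expected calls in every model. By Lemma \ref{model}(a) it is a search, with $\Ex_0\tau\le Q$.

The two limits in Lemma \ref{model}(b) are at least $10\varepsilon$ apart. Take $n$ so large that, under either root type, the target is at distance less than $\varepsilon$ from its limit with probability at least $0.99$. The estimate is within $4\varepsilon$ of the target with probability at least $15/16$. It therefore identifies the root type with error probability below $0.1$. So $\Px_{1/2}$ and $\Px_{-1/2}$ are at total variation distance at least $0.8$.

If $Q\le1/(8I_d)$, Lemma \ref{info} and Pinsker's inequality would put both laws within $1/8$ of $\Px_0$, which is a contradiction. By \eqref{Id} and the maximality of $d$,
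\[
Q\ge k_1\varepsilon^{-2-1/(2m)}.
\]
Since $\gamma/\lambda\ge(1-1/\phi)\beta$, we have $1/(2m)\ge c_\phi\beta^2$. This proves the lower bounds in Theorem \ref{main}. Taking $\phi=2$ and using \eqref{red} gives the lower bound in Theorem \ref{stop}.

\emph{Upper bounds.} Use Proposition \ref{small} for $\beta\le\beta_0$. For $\beta>\beta_0$ use Proposition \ref{unif} and $C_2\le(C_2/\beta_0^2)\beta^2$. This proves Theorem \ref{stop}. By \eqref{red}, it also gives the bound for $u$, at every $x\ge0$. Write $\alpha=2+C\beta^2$ for the exponent obtained.

It remains to treat $V$. Let $(\Delta_n,K_n,j_n)$ be successive simulated periods from $j_0=i$. Put $x_0=x$ and $x_n=(x_{n-1}\vee K_n)+\Delta_n$. Since $x_n\le1+\sum_{l\le n}(K_l+|\Delta_l|)$,
\begin{equation}\label{xn}
\Ex[x_n^2;\,j_n\ne\partial]\le(2n+1)(n+1)\beta^{n-1}.
\end{equation}
By concavity, $\mathcal MV(y,j)=V(y,j)+\int_0^y(1-u(s,j))^+ds$. Iterating \eqref{V}, we obtain
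\[
V(x,i)=\sum_{n\ge1}\Ex\Big[-\phi(K_n-x_{n-1})^+\one_{\{j_{n-1}\ne\partial\}}+\one_{\{j_n\ne\partial\}}\int_0^{x_n}(1-u(s,j_n))^+ds\Big].
\]
Sample $n$ with probability $(1-\sqrt\beta)\beta^{(n-1)/2}$, weight the term accordingly, and sample $s$ uniformly in $[0,x_n]$. This gives
\[
V(x,i)=\Ex\big[\mathsf A+\mathsf B\,(1-u(\mathsf Z))^+\big].
\]
Here $(\mathsf A,\mathsf B,\mathsf Z)$ can be sampled at bounded expected cost. By \eqref{xn}, $\Ex[\mathsf A^2+\mathsf B^2]$ is bounded in terms of $\beta$ and $\phi$.

Let $\hat u_k$ estimate $u$ with error $2^{-k}$ at cost $O(2^{\alpha k})$. Put $f_k=(1-\hat u_k(\mathsf Z))^+$ and $f_0=0$. For an integer $p\ge1$, add the mean of $4^p$ copies of $\mathsf A$ and, for $1\le k\le p$, the mean of $p4^{p-k}$ copies of $\mathsf B(f_k-f_{k-1})$. The bias is $O(2^{-p})$, the variance is $O(4^{-p})$, and the cost is $O(p^22^{\alpha p})$. Replacing $C$ by $C+1$ absorbs the factor $p^2$.
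\end{proof}

\section{Numerical Implications}

The lower bound also applies to the barriers. In Lemma \ref{model}, $b_o=0$ when $u(0,o)<1$, and $b_o\ge1/2$ when $u(0,o)>1$. The same proof therefore covers any algorithm with a uniform cost bound that decides whether $b_i>0$, correctly with probability $0.95$ whenever $|u(0,i)-1|\ge\varepsilon$.

The lower bound for $V$ persists in the spectrally positive models of \cite{BWY}. Our examples have downward jumps only at regime switches. Add to $X$ the process $\eta(N'_t-t)$, where $N'$ is an independent unit Poisson process. A strategy for either model can be used in the other after extra injections, so $V$ changes by at most $\phi\eta/r$. This is negligible for small $\eta$, and Lemma \ref{model}(a) is unaffected.

Equation \eqref{u} also gives a check on simulation output. Adding upward jumps raises $\Delta$ and lowers $K$. As $u$ is non-increasing and at most $\phi$, iteration of \eqref{u} shows that $u$, and hence every $b_i$, can only decrease. Tables 4 and 6 of \cite{BWY} report barriers that rise with the frequency and the size of upward jumps. Their entries therefore cannot all equal the barriers of Proposition \ref{bellman}.

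We close with the limits of the result. It is a worst-case statement, and the number of regimes in the hard models grows as $\varepsilon$ decreases. The constants $c_\phi$ and $C$ are far apart, so we determine the order of the excess exponent but not its value. We do not claim that the algorithms are practical as stated.

\appendix
\section{Proof of Proposition \ref{bellman}}

Let $\mathcal T$ and $\mathcal S$ be the operators on the right of \eqref{V} and \eqref{u}. Suppose $f$ is concave with right derivative $f'\in[0,\phi]$. Then $(\mathcal Mf)'=1\vee f'$. Hence $\mathcal Tf$ is concave and $(\mathcal Tf)'=\mathcal Sf'\in[0,\phi]$. The operator $\mathcal S$ is a $\beta$-contraction in the supremum norm.

For $f_n=\mathcal T^n0$, the derivatives therefore converge uniformly at rate $\beta^n$. The numbers $d_n=\max_i|f_{n+1}(0,i)-f_n(0,i)|$ satisfy $d_n\le\beta d_{n-1}+O(\beta^n)$. So $f_n$ converges to a concave function $W=\mathcal TW$ with $W'=\mathcal SW'$. Letting $x\to\infty$ in the last equation gives $W'(\infty,i)\le\beta<1$. Thus $b_i=\inf\{x:W'(x,i)\le1\}$ is finite, and the maximum in $\mathcal MW(x,i)$ is attained at $x\wedge b_i$.

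The payoff of a strategy is $\Ex[D_\zeta-\phi R_\zeta]$. Put $T_0=0$. On $\{T_n<\zeta\}$ let $y=U_{T_n}$, let $(\Delta,K,j)$ describe the next period, and let $\rho$ be the capital injected during it. Then $\rho\ge(K-y)^+$. If $j\ne\partial$, the next dividend plus $W(U_{T_{n+1}},j)$ is at most $\mathcal MW(y+\Delta+\rho,j)$. Since $\mathcal MW$ is $\phi$-Lipschitz,
\[
\rho\mapsto-\phi\rho+\one_{\{j\ne\partial\}}\mathcal MW(y+\Delta+\rho,j)
\]
is non-increasing. It follows that
\[
D_{T_n\wedge\zeta}-\phi R_{T_n\wedge\zeta}+W(U_{T_n},Y_{T_n})\one_{\{T_n<\zeta\}}
\]
is a supermartingale. Its initial value is $-\phi R_0+W(x+R_0,i)\le W(x,i)$. As $W$ is bounded below and $\Ex R_\zeta<\infty$, letting $n\to\infty$ gives $V\le W$.

The barrier strategy injects at most $K$ in each period, so it is admissible. It makes every inequality above an equality. Its surplus at $T_n$ is at most $\max_ib_i$, so the last term vanishes in mean. Hence $V=W$.\qed

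\section{Proof of Proposition \ref{unif}}

It suffices to estimate $v$, since $q(z)$ is the value at an added copy of $z$ with reward zero. Put $H=2/(1-\beta)$, so that $\sum_nP^n1\le H$. Run the chain in continuous time with jump rate one, with generator $\A=P-\mathrm{Id}$. For bounded $\mu\ge0$ let $G_\mu=(\mu-\A)^{-1}$. This operator is positive, and on non-negative functions it decreases with $\mu$. Also $G_\mu\mu\le1$ and $G_\mu1\le H$. For $f\ge0$ write $\|f\|_\mu=\sup G_\mu f$. The letters $A$ and $B$ denote absolute constants.

A \emph{clock} is a Poisson process of constant rate, thinned by a randomized subroutine applied to the current state. We identify it with its intensity $\lambda(z)$ and write $c_\lambda(z)$ for its expected number of calls per unit time. Clocks can be added, rescaled and thinned further. A \emph{race} runs the chain with clocks $\lambda$ and $\mu$ until one rings or the chain is killed. It is won by $\lambda$ with probability $G_{\mu+\lambda}\lambda$, and it costs $G_{\mu+\lambda}(1+c_\mu+c_\lambda)$. The resolvent identity gives, for $f\ge0$,
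\begin{equation}\label{res}
\|\lambda G_{\mu+\lambda}f\|_\mu\le\|f\|_\mu,\qquad\|\mu G_{\mu+\lambda}f\|_\mu\le\|f\|_\mu .
\end{equation}

Let $v_\lambda$ solve $-\A w=\lambda(g-w)^+$. It is obtained by iterating $w\mapsto(Pw+\lambda(g\vee w))/(1+\lambda)$ from $0$. Bounded supersolutions lie above $v_\lambda$ and bounded subsolutions lie below it. Indeed, the difference $f$ in the appropriate order satisfies $(\lambda\vartheta-\A)f\ge0$ for some function $0\le\vartheta\le1$. In particular $v_\lambda\le v$. Put
\[
\ell(\lambda)=\sup(v-v_\lambda).
\]
A constant clock $\Lambda$ has $\ell(\Lambda)\le1/\Lambda$. This holds because $-\A v\le\one_{\{v=g\}}$, which makes $v-1/\Lambda$ a subsolution.

A \emph{level} consists of a number $h>0$, a clock $\mu$ and a bounded function $F$ with
\[
-\A F=h\mu,\qquad v\le F\le v+6h .
\]
In the next two lemmas we are given a level, a clock $\lambda$, and an estimator $\hat F$ with $\Ex|\hat F-F|\le\sigma$ and expected cost at most $c_F$. Put
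\[
\Xi=H+\|c_\mu\|_\mu+\|c_\lambda\|_\mu+\|\lambda\|_\mu c_F .
\]

\begin{lemma}\label{improve}
Suppose $\ell(\lambda)\le h/4$ and $\sigma\le h/(2+2\|\lambda\|_\mu)$. Then there is a level $(h',\mu',F')$ with $h'=\frac{23}{24}h$ and $F'=F+h(\frac14-\psi)$. Here $\psi$ is the winning probability in a race of cost at most $A\Xi$, and $\|c_{\mu'}\|_\mu\le A\Xi$.
\end{lemma}

\begin{proof}
Put $\chi=2\lambda\Px(\hat F\le g+2h)$, $\psi=G_{\mu+\chi}\mu$ and $\tilde F=F-h\psi$. Then $-\A\tilde F=h(\mu+\chi)\psi$. On $\{F<g+h\}$ we have $\chi\ge\lambda$, by Markov's inequality. Also $(g-\tilde F)^+\le h\psi\one_{\{F<g+h\}}$. So $\tilde F$ is a supersolution, and $\tilde F\ge v_\lambda\ge v-h/4$.

Next, $(\mu+\chi-\A)\tilde F=(\mu+\chi)F$ and $-\A v\ge0$. Using $v\ge g$ and $\chi(F-g-2h)\le2\lambda\sigma$, we get
\[
\tilde F-v\le G_{\mu+\chi}[(\mu+\chi)(F-v)]\le6h\psi+2h(1-\psi)+2\sigma\|\lambda\|_\mu\le h(3+4\psi).
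\]
We also have $\tilde F-v\le h(6-\psi)$. Hence $\tilde F-v\le\frac{11}2h$, and $F'=\tilde F+h/4$ lies between $v$ and $v+6h'$. Its clock is
\[
\mu'=\tfrac{24}{23}\big[(\mu+\chi)\psi+\tfrac14(1-P1)\big].
\]
The factor $\psi$ is realized by a race, and $1-P1$ by one call. The cost bounds follow from \eqref{res}.
\end{proof}

\begin{lemma}\label{thin}
Let $n\ge9$ be an integer. Suppose $\ell(\lambda)<h$ and $\sigma\le h/(2n^2(1+\|\lambda\|_\mu))$. Then there is a clock $\lambda'$ with
\[
\ell(\lambda')\le\ell(\lambda)+9h/n,\qquad\|\lambda'\|_\mu\le14n^2,\qquad\|c_{\lambda'}\|_\mu\le An^2\Xi .
\]
\end{lemma}

\begin{proof}
For $1\le j\le7n$ put
\[
\lambda_j=\lambda\,\Px\big(\hat F-g\le(j+1)h/n\big),\qquad p_j=G_{\mu+\lambda_j}\lambda_j,\qquad\nu_j=2n\lambda_j(1-p_j).
\]
Let $\lambda'=\sum_j\nu_j$. The factor $1-p_j$ is realized by a race, so \eqref{res} gives the cost bound. We have $(\mu-\A)p_j=\nu_j/(2n)$. This yields $\|\lambda'\|_\mu\le14n^2$. It also yields $(\mu+\nu_j-\A)p_j\le(1+\frac1{2n})\nu_j$, and therefore
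\[
G_{\mu+\nu_j}\mu\le1-G_{\mu+\nu_j}\nu_j\le1-p_j+\tfrac1{2n}.
\]
Write $w=v_{\lambda'}$, $\ell'=\ell(\lambda')$ and $\Theta=7h+\ell'$. Since $F-w\le6h+\ell'$,
\[
(\mu+\nu_j-\A)(F-w)\le\Theta\mu+\nu_j(F-g)\le\Theta\mu+\nu_j\frac{(j+1)h}n+2n\sigma\lambda .
\]
Applying $G_{\mu+\nu_j}$ gives
\begin{equation}\label{Fw}
F-w\le\Theta\Big(1-p_j+\frac1{2n}\Big)+\frac{(j+2)h}n .
\end{equation}

Put $c=\max\{\Theta/n,\ell'-h\}$ and consider a state where $g-w>c$. There $0\le F-g<7h$. Choose $j$ with $(j-1)h/n\le F-g\le jh/n$. Then $\lambda_j\ge\lambda/2$. Since $3h\le\Theta/2$, \eqref{Fw} gives $g-w\le\Theta(1-p_j)+c$. Consequently
\[
\lambda(g-w-c)\le\frac\Theta n\nu_j\le\lambda'(g-w)=-\A w\le-\A(w+c).
\]
At all other states $\lambda(g-w-c)^+=0\le-\A(w+c)$. So $w+c$ is a supersolution for $\lambda$, and $\ell'\le\ell(\lambda)+c$.

The case $c=\ell'-h$ would contradict $\ell(\lambda)<h$. Hence $\ell'\le\ell(\lambda)+(7h+\ell')/n$. This gives $\ell'\le2h$, and then the stated bound.
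\end{proof}

\begin{proof}[Proof of Proposition \ref{unif}]
Start from $h_0=1/6$, $F_0=1$ and $\mu_0=6(1-P1)$. We construct levels with $h_k=(23/24)^kh_0$ and
\[
F_k=1+\sum_{l<k}h_l(\tfrac14-\psi_l).
\]
Write $\|\cdot\|_k$ for $\|\cdot\|_{\mu_k}$. We first check that
\begin{equation}\label{norms}
\|f\|_k\le14\|f\|_i\qquad(i\le k,\ f\ge0).
\end{equation}
Applying $\mu_k-\A$ to $G_{\mu_i}f$ shows that $G_{\mu_k}f\le\|f\|_i(1+G_{\mu_k}\mu_i)$. Moreover $h_i\mu_i=h_k\mu_k-\A(F_i-F_k)$ and $|F_i-F_k|\le6h_i$. The operator $-G_{\mu_k}\A=\mathrm{Id}-G_{\mu_k}\mu_k$ has norm at most $2$. So $G_{\mu_k}\mu_i\le13$, which proves \eqref{norms}.

Let $t_l$ be the supremum of the expected cost of the race for $\psi_l$. Put
\[
\mathcal C_k=H+\|c_{\mu_k}\|_k+\sum_{l<k}4^{k-l}t_l,
\]
so that $\mathcal C_0\le7H$. For $\eta\le1$, averaging $\lceil\eta^{-2}4^{k-l}\rceil$ races for each $l<k$ estimates $F_k$ without bias. The standard deviation is at most $\eta h_k$ and the cost is at most $2\eta^{-2}\mathcal C_k$. The function $F_0$ is known exactly.

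Suppose levels $0,\ldots,k$ have been constructed. Let $p^*$ be the least integer with $2^{p^*}>k$, and put
\[
k_p=(k+1-2^p)^+,\qquad n_p=256^{2^p}\qquad(0\le p\le p^*).
\]
Begin with the constant clock $8/h_k$. For $p=p^*,\ldots,0$ in turn, apply Lemma \ref{thin} at level $k_p$ with $n=n_p$. Since $h_{k_p}\le2^{2^p}h_k$, the loss $\ell$ never exceeds
\[
\frac{h_k}8+9h_k\sum_{p\ge0}128^{-2^p}\le\frac{h_k}4 .
\]
The first application is at level $0$, where $\sigma=c_F=0$. In each later one, \eqref{norms} shows that the incoming clock has norm at most $196n_{p+1}^2\le n_p^5$. So $\eta=n_p^{-8}$ gives the required precision.

Let $\mathcal K_p$ be the $\|\cdot\|_{k_p}$-norm of the cost rate of the outgoing clock, with $\mathcal K_{p^*+1}=0$. Then
\[
\mathcal K_p\le An_p^2\big(\mathcal K_{p+1}+n_p^{21}\mathcal C_{k_p}\big).
\]
Since $\prod_{i\le p}n_i\le n_p^2$, it follows that $\mathcal K_0\le\sum_pB^{2^p}\mathcal C_{k_p}$. The indices $k_p$ are distinct, and $2^p\le2(k+1-k_p)$.

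The final clock has $\|\lambda\|_k\le14\cdot256^2$. Lemma \ref{improve} therefore applies with an absolute $\eta$ and produces level $k+1$. By \eqref{norms}, after enlarging $B$,
\[
\mathcal C_{k+1}\le\sum_{i\le k}B^{k+1-i}\mathcal C_i .
\]
Induction gives $\mathcal C_k\le7H(2B)^k$. With $\eta=1$, the estimator of $F_k$ is within $7h_k$ of $v$ in root mean square. Choosing the least $k$ with $7h_k\le\varepsilon$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAIKS} A. AmaniHamedani, A. Aouad, S. I\c{s}{\i}k, T. Kesselheim and A. Saberi. Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829.
\bibitem{BJKK} C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
\bibitem{BLS} D. Belomestny, M. Ladkau and J. Schoenmakers. Multilevel simulation based policy iteration for optimal stopping: convergence and complexity. \emph{SIAM/ASA J. Uncertain. Quantif.} 3, 2015.
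\bibitem{BB} S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. \emph{FOCS}, 2020.
\bibitem{BWY} L. Bo, W. Wang and K. Yan. De Finetti's Poissonian dividend control problem under spectrally positive Markov additive process. arXiv:2311.04555.
\bibitem{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{Cert} \emph{Certifying the optimality of a stopping policy.} arXiv:2612.47818.
\bibitem{CG} Y. Chen and D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
\bibitem{DF} B. De Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans. XVth Int. Congress of Actuaries} 2, 1957.
\bibitem{DW} P. Dupuis and H. Wang. Optimal stopping with random intervention times. \emph{Adv. Appl. Probab.} 34, 2002.
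\bibitem{FS} G. Ferrari and P. Schuhmann. An optimal dividend problem with capital injections over a finite horizon. \emph{SIAM J. Control Optim.} 57, 2019.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{Hei} S. Heinrich. Monte Carlo complexity of global solution of integral equations. \emph{J. Complexity} 14, 1998.
\bibitem{KS} I. Karatzas and S. Shreve. Connections between optimal stopping and singular stochastic control I. \emph{SIAM J. Control Optim.} 22, 1984.
\bibitem{KMN} M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Mach. Learn.} 49, 2002.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{MMNP} D. Mata, H. Moreno-Franco, K. Noba and J.-L. P\'erez. On the bailout dividend problem with periodic dividend payments for spectrally negative Markov additive processes. arXiv:2207.01126.
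\bibitem{Noba} K. Noba. Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190.
\bibitem{NPY} K. Noba, J.-L. P\'erez and X. Yu. On the bail-out dividend problem for spectrally negative Markov additive models. arXiv:1901.03021.
\bibitem{SW} Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. \emph{ICML}, 2023.
\bibitem{WYY} W. Wang, K. Yan and X. Yu. Optimal dividend and capital injection under spectrally positive Markov additive models. arXiv:2207.02661.
\end{thebibliography}

\end{document}
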